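# Rating One Election at a Time: When Irrevocable Outcomes Cost No Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A rating system has to publish the outcome of each election before it sees the later votes that might expose the colluders. We determine when this costs robustness. Our benchmark is the error attainable with hindsight on the given honest community, about which we make no statistical assumption. Suppose that the error of a round is measured in a monotone norm and that errors are added over rounds. We prove that a sequential rule can meet the benchmark up to a constant factor, for any number of rounds, if and only if the norm satisfies the decoupling inequality for stochastic integrals. Irrevocability therefore costs only a constant in total variation, in earth mover's distance and in every $\ell_p$ with $p<\infty$. For the largest error in a batch of $d$ ratings, it costs a factor $\Omega(\sqrt{\log d})$. For total variation we also give a polynomial time iterative algorithm whose error under a variance bound is optimal up to a constant.

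## 1. Introduction

Online markets summarize the opinions of their users in ratings, and the money that follows these ratings attracts organized manipulation. A team of colluding accounts can seldom be recognized from its votes on one product. It is exposed by its behavior across many products, so robust methods assess voters globally.

Allahbakhsh and Ignjatovic [1] proposed one such method, Rating-through-Voting, which treats the rating of each product as an election. Two of its features are our starting point. First, the elections need not be simultaneous: the latest one is to be decided from the earlier ballots, when the earlier outcomes are already fixed. Second, the application chooses what to extract from the votes. The evidence of robustness in [1] is experimental, and the authors note that a team could still succeed by voting innocently for a long time before it strikes.

These two features raise a question. The evidence against a team may arrive only after the outcomes it distorted have been published. How much worse off is such a system than one with hindsight, and how does the answer depend on what the application measures? For Euclidean error and honest data satisfying a stability condition, Kane, Diakonikolas, Xiao and Liu [12] bound the loss by a factor logarithmic in the number of rounds.

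In this paper we treat arbitrary honest communities and every monotone measure of the error of a round. The loss is bounded exactly when the measure satisfies a classical martingale inequality. When the inequality holds, one sequential rule is near-optimal for all honest communities at once. When it fails, any martingale that violates it can be turned into a collusion attack.

Section 2 gives the definitions and an overview. Section 3 states the main theorems and constructs the rule. Section 4 presents the polynomial time algorithm. Section 5 constructs the attack and completes the characterization. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Definitions

A **round** is one election, or a batch of elections held together. There are $L$ rounds and $N$ voters.

A **ballot** is a vector in $\mathbb R^d$. A vote for the $i$-th rating level is the $i$-th unit vector, and an abstention is $0$. A ballot may also list the scores given to a batch of $d$ products. All ballots of voter $r$ form a vector $x_r\in\mathbb R^{Ld}$. The matrix $X$ has these columns, and $X_t$ consists of its $d$ rows from round $t$.

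An **instance** is a pair $(X,H)$, where $H$ is a set of at least $N-m$ honest voters. Its complement $B$ is the set of colluders. Throughout, $1\le m\le N/4$. Since voters may abstain, colluders can be a majority of those who vote in any given round.

The **community sentiment** is the average $\mu(H)$ of the vectors $x_r$, $r\in H$.

A **sequential rule** announces in round $t$ an estimate $\hat\mu_t\in\mathbb R^d$ that depends only on $X_1,\dots,X_t$. It knows $N$, $m$, $L$ and the norm in which $\hat\mu-\mu(H)$ is measured, but not $H$.

A norm is **monotone** if $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. A norm $E$ on $\mathbb R^d$ defines the **additive norm** $\sum_t\|z_t\|_E$ on $\mathbb R^{Ld}$.

The **sensitivity** of the honest community is
$$\omega(H)=\frac1N\max_{U\subseteq H,\ |U|\le m}\Big\|\sum_{r\in U}\big(x_r-\mu(H)\big)\Big\|.$$
Up to a factor $2$, this is how far $m$ honest voters could move the sentiment by leaving. It is a form of the resilience of [19].

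### 2.2 Method Overview

Sensitivity is the right benchmark for a system with hindsight. For two possible honest sets, comparing both sentiments with $\mu(H\cap H')$ gives
$$\|\mu(H)-\mu(H')\|\le 2\omega(H)+2\omega(H').\tag{1}$$
Reporting the sentiment of the least sensitive set thus has error at most $4\omega(H)$.

Conversely, let $|H|=N-m$, and let the colluders copy the ballots of a maximizing set $U$. The copies could be honest. The resulting set $H'$ has $\omega(H')\le3\omega(H)$ and $\|\mu(H')-\mu(H)\|\ge\omega(H)$. Every rule errs by at least $\omega(H)/2$ on one of these two instances.

To meet the benchmark sequentially, we first let the instance be drawn from a known distribution. We give every voter a trust that evolves as a martingale and is eventually zero for every colluder. The damage to published outcomes is then essentially a stochastic integral. The main step shows that its square function is controlled by the honest voters alone. A minimax argument then removes the distribution.

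We use standard stochastic calculus [18] and three published results. Products, squares and roots of vectors are coordinatewise.

**(F1)** (Krivine [14, Theorem 1.f.14].) If a norm is monotone and $\|Yv\|\le\rho\|v\|_\infty$ for all $v$, then
$$\Big\|\Big(\sum_j(Yv_j)^2\Big)^{1/2}\Big\|\le2\rho\Big\|\Big(\sum_jv_j^2\Big)^{1/2}\Big\|_\infty .$$

**(F2)** (Little Grothendieck theorem [17].) Every positive semidefinite matrix $\Sigma$ satisfies $\Sigma\preceq\operatorname{diag}(\lambda^*)$ for some $\lambda^*$ with $\sum_i\lambda_i^*\le\frac\pi2\max_{\|\theta\|_\infty\le1}\theta^T\Sigma\theta$.

**(F3)** (Maurey, and Maurey and Pisier [11, Chapter 7].) If a Banach lattice does not contain the spaces $\ell_\infty^n$ with uniformly bounded distortion, then for some constant $A$, all finite sums with independent standard Gaussians $g_j$ satisfy $\mathbb E\|\sum_jg_jz_j\|\le A\|(\sum_jz_j^2)^{1/2}\|$.

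## 3. Sequential Rating-through-Voting

### 3.1 Basic Concepts and Notation

**Setup:** Let $W$ and $W'$ be independent real Brownian motions on a finite time interval. For a norm on a finite dimensional coordinate space, let $\Delta$ and $D$ be the least constants such that
$$\mathbb E\Big\|\int\phi\,dW\Big\|\le\Delta\,\mathbb E\Big\|\int\phi\,dW'\Big\|,\qquad
\mathbb E\Big\|\int\phi\,dW\Big\|\le D\,\mathbb E\Big\|\Big(\int\phi^2ds\Big)^{1/2}\Big\|\tag{2}$$
for all square integrable vector processes $\phi$ that are predictable in the filtration of $W$. We call $\Delta$ the *decoupling constant* and $D$ the *square function constant*. Decoupling has its probabilistic meaning here [3, 7], which differs from its meaning in [1].

**Problem:** For a norm $E$ on $\mathbb R^d$, let $\operatorname{price}(E)$ be the infimum of the numbers $C$ with the following property. For all $L$, $N$ and $m\le N/C$, some sequential rule satisfies $\|\hat\mu-\mu(H)\|\le C\omega(H)$ on every instance, in the additive norm of $E$. We want to know when the price is bounded.

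**Theorem 1.** *Let a monotone norm on $\mathbb R^{Ld}$ have square function constant $D$. There is $C=\exp(O(D^2))$, depending only on $D$, such that for $m\le N/C$ one deterministic sequential rule satisfies*
$$\|\hat\mu-\mu(H)\|\le C\,\omega(H)$$
*on every instance.*

**Theorem 2.** *Every norm $E$ on $\mathbb R^d$ has $\operatorname{price}(E)\ge\Delta(E)/2$. In particular, $\operatorname{price}(\ell_\infty^d)\ge\frac1{16}\sqrt{\lfloor\log_2d\rfloor}$.*

**Theorem 3.** *For any family of monotone norms, of arbitrary finite dimensions, the following are equivalent:*

1. *their prices are bounded;*
2. *their decoupling constants are bounded;*
3. *their square function constants are bounded.*

Summing (2) over rounds shows that the additive norm of $E$ has the same constants as $E$. For $\ell_p$ with $1\le p<\infty$, the constant $D$ is bounded in terms of $p$ alone. Indeed, the scalar Burkholder–Davis–Gundy inequality, summed over coordinates, compares the $p$-th moments at every stopping time. For $p>1$, Lenglart's inequality then compares the first moments [18, Section IV.4].

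Theorem 1 therefore covers the root mean square error used in [1], as well as total variation between vote distributions. It also covers earth mover's distance on an ordered rating scale, by coding level $i$ as the indicator of $\{i,\dots,d\}$ and using $\ell_1$.

### 3.2 Vote Aggregation for a Random Instance

The following lemma is the core of Theorem 1.

**Lemma 4.** *Let $(Y,H)$ be a random instance with finitely many values. Suppose that $\|Y\mathbf 1_U\|\le R$ always holds for all $U\subseteq H$ with $|U|\le m$. Then some sequential rule $T$ satisfies $\mathbb E\|T-Y\mathbf 1_H\|\le C_0R$, where $C_0=\exp(O(D^2))$.*

We describe the rule here and analyze it in Section 3.3. Put $K=(64D)^2$ and $\eta=e^{-K}/12$.

**Continuous time.** Let $W$ be a Brownian motion on $[0,L+1]$, with filtration $(\mathcal F_s)$. Use the increment $W_t-W_{t-1}$ to draw $Y_t$ from its conditional law given the earlier rounds. Use the last increment to draw $H$ given $Y$. Then $Y_t$ is $\mathcal F_t$-measurable, and the law of $(Y,H)$ given $\mathcal F_t$ depends only on $Y_1,\dots,Y_t$.

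All martingales in this filtration are continuous and are stochastic integrals against $W$. We write $[\,\cdot\,]$ for quadratic variation and use the subscript $\infty$ for values at time $L+1$.

**Suspicion.** Let $u_s(r)=\Pr(r\in B\mid\mathcal F_s)$. Let $P$ be the set of voters whose suspicion $u_s(r)$ is at least $\eta$ at some time. Then $B\subseteq P$, and Doob's maximal inequality gives
$$\mathbb E|P|\le m/\eta.\tag{3}$$

**Trust.** If $u_0(r)\ge\eta$, put $w_s(r)=0$ for all $s$. Otherwise put $w_s(r)=1$ up to the time $\tau$ at which $u=u(r)$ first reaches $\eta$. After that, put
$$w_s(r)=\Big(2-\frac{u_s}\eta\Big)^2-\frac{[u]_s-[u]_\tau}{\eta^2}$$
until this expression first vanishes, and $w_s(r)=0$ from then on.

**Outcome.** In round $t$, announce $T_t=\mathbb E[Y_tw_t\mid Y_1,\dots,Y_t]$.

The trust of a suspect is a fair bet. The weight that will be lost on colluders is regained, in expectation, on honest voters who at present look just like them.

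### 3.3 Robustness Proof

We now prove Lemma 4.

**Step 1: the error is a stochastic integral plus an honest term.** While the trust of a suspect is positive, we have $u_s<2\eta$ and $[u]_s-[u]_\tau<4\eta^2$. By Itô's formula, $dw=-\frac2\eta(2-u/\eta)\,du$ during this time. Hence $w$ is a martingale with entries in $[0,4]$, and $dw=\zeta\,dW$ with
$$\int\zeta_s(r)^2ds\le64,\qquad \zeta_s(r)=0\ \text{ unless } r\in P\text{ and }u_s(r)\le2\eta.\tag{4}$$
The suspicion of a colluder ends at $1$, so her trust ends at $0$. Thus $w_\infty-\mathbf 1_H$ is supported on $H\cap P$ and has entries in $[-1,3]$.

Put $\rho=2R(1+|P|/m)$. Splitting $H\cap P$ into groups of at most $m$ voters, and a vector into its positive and negative parts, gives by convexity
$$\|Yv\|\le\rho\|v\|_\infty\quad\text{for all }v\text{ supported on }H\cap P.\tag{5}$$

Let $y_i$ be the $i$-th row of $Y$, and let $t(i)$ be its round. Define
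$$M_i=y_i\cdot(w_\infty-w_{t(i)})=\int_{t(i)}^{L+1}y_i\cdot\zeta_s\,dW_s .$$
Given $Y_1,\dots,Y_t$, the $\sigma$-field $\mathcal F_t$ is independent of $(Y,H)$. So $T_t=\mathbb E[Y_tw_t\mid Y,H]$ for every $t$. Jensen's inequality and (5) give
$$\mathbb E\|T-Y\mathbf 1_H\|\le\mathbb E\|M\|+3\,\mathbb E\rho.\tag{6}$$

**Step 2: enlarging the square function.** The square function of $M$ involves the ballots of colluders, on which we have no bound. We enlarge it so that the colluders' part is small compared with the whole.

Let $A_s(r,r')=\Pr(r,r'\in B\mid\mathcal F_s)$. This matrix is positive semidefinite. With $\circ$ denoting the entrywise product, put
$$\gamma_s=\sum_{j\ge0}(4\eta)^{-j}\,(\zeta_s\zeta_s^T)\circ A_s^{\circ j}.$$
By (4), the entries of $A_s$ on the support of $\zeta_s$ are at most $2\eta$. So the series converges, and $\gamma_s(r,r)\le2\zeta_s(r)^2$. Every term is positive semidefinite by Schur's product theorem. Therefore
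$$\gamma_s\succeq\zeta_s\zeta_s^T,\qquad\gamma_s\circ A_s=4\eta(\gamma_s-\zeta_s\zeta_s^T)\preceq4\eta\,\gamma_s.\tag{7}$$

Let $Q_i[a,b]=\int_a^by_i^T\gamma_sy_i\,ds$ and $Q_i=Q_i[t(i),L+1]$. Define $Q_i^H$ and $Q_i^B$ in the same way, with $y_i\mathbf 1_H$ and $y_i\mathbf 1_B$ in place of $y_i$. All these variables are bounded. By (2) and (7),
$$\mathbb E\|M\|\le D\,\mathbb E\|\sqrt Q\|.\tag{8}$$
For $s\ge t(i)$ the row $y_i$ is $\mathcal F_s$-measurable, so (7) also gives
$$\mathbb E\big[(y_i\mathbf 1_B)^T\gamma_s(y_i\mathbf 1_B)\mid\mathcal F_s\big]=y_i^T(\gamma_s\circ A_s)y_i\le4\eta\,y_i^T\gamma_sy_i.\tag{9}$$

For $k\in\mathbb Z$, let $\tau_{i,k}$ be the first time $s\ge t(i)$ at which $Q_i[t(i),s]=4^k$, or $\infty$ if there is none. Define the exceptional event
$$F_{i,k}=\big\{\tau_{i,k+1}<\infty\ \text{ and }\ Q_i^B[\tau_{i,k},\tau_{i,k+1}]>4^k\big\}.$$
Between these two stopping times, $Q_i$ grows by at most $3\cdot4^k$. Integrating (9) over this interval and applying Markov's inequality gives
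$$\Pr(F_{i,k}\mid\mathcal F_{\tau_{i,k}})\le12\eta=e^{-K}.\tag{10}$$

Suppose that $4^{k+1}\le Q_i<4^{k+2}$ and that $F_{i,k}$ does not occur. On each path, $\sqrt{Q_i[a,b]}$ is a seminorm of $y_i$. The triangle inequality on $[\tau_{i,k},\tau_{i,k+1}]$ then gives $\sqrt{Q_i^H}\ge(\sqrt3-1)2^k\ge\sqrt{Q_i}/6$. Hence in all cases
$$\sqrt{Q_i}\le6\sqrt{Q_i^H}+4e_i,\qquad\text{where } e_i=\sup_k2^k\mathbf 1_{F_{i,k}}.\tag{11}$$

**Step 3: rare events have small norm.** The exceptional events differ from row to row, and a general norm could single out the rows in which they occur. We exclude this by a second use of (2).

*Claim.* Let $\tau$ be a stopping time, and let $F\subseteq\{\tau<\infty\}$ satisfy $\Pr(F\mid\mathcal F_\tau)\le e^{-K}$. There is a martingale $Z$ that vanishes up to time $\tau$, has $[Z]_\infty\le1/K$, and has $|Z_\infty|=1/4$ on $F$.

To prove the claim, let $p_s=\Pr(F\mid\mathcal F_s)$. From time $\tau$, and as long as $p$ is positive, define
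$$V=\int_\tau\frac{dp}p,\qquad Z=\int_\tau\frac{dV}{K+[V]}.$$
Keep $Z$ constant once $p$ vanishes. Then $[Z]_\infty\le\int_0^\infty(K+x)^{-2}dx=1/K$.

On $F$, the martingale $p$ stays positive and ends at $1$. Itô's formula gives $V_\infty-\frac12[V]_\infty=\log(1/p_\tau)\ge K$ there. Integration by parts gives
$$V_\infty=(K+[V]_\infty)Z_\infty-\int Z\,d[V]\le(K+2[V]_\infty)\sup_s|Z_s|.$$
So $\sup_s|Z_s|>1/4$ on $F$. Stopping $Z$ when $|Z|$ reaches $1/4$ proves the claim.

By (10), the claim provides a martingale $Z_{i,k}$ for each event $F_{i,k}$. For signs $\varepsilon_k$, put $Z_i=\sum_k\varepsilon_k2^kZ_{i,k}$. Only indices with $4^k\le Q_i$ contribute, so
$$[Z_i]_\infty^{1/2}\le K^{-1/2}\sum_{k:\,4^k\le Q_i}2^k\le2K^{-1/2}\sqrt{Q_i}.$$
If the signs are independent and uniform, the terminal values satisfy $\mathbb E_\varepsilon|Z_i|\ge\sup_k2^k|Z_{i,k}|\ge e_i/4$. We use monotonicity of the norm, Jensen's inequality, and (2) for each choice of signs, to obtain
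$$\mathbb E\|e\|\le8DK^{-1/2}\,\mathbb E\|\sqrt Q\|=\tfrac18\,\mathbb E\|\sqrt Q\|.$$
Substituting this into (11) gives
$$\mathbb E\|\sqrt Q\|\le12\,\mathbb E\|\sqrt{Q^H}\|.\tag{12}$$

**Step 4: the honest square function.** Fix a path, and write $\int_0^{L+1}\gamma_s\,ds=\sum_jv_jv_j^T$. By (4), the vectors $v_j$ are supported on $P$, and $\sum_jv_j(r)^2\le128$ for every $r$. Moreover, $Q_i^H\le\sum_j\big(y_i\cdot(\mathbf 1_Hv_j)\big)^2$. Now (F1) and (5) give $\|\sqrt{Q^H}\|\le23\rho$.

Together with (3), (6), (8) and (12), this proves Lemma 4 with $C_0=2(3+276D)(1+1/\eta)$. ∎

### 3.4 The Sequential Rating Procedure

We now prove Theorem 1. Assume that $m\le N/(2C_0+2)$.

We only consider rules that keep each announced coordinate between the smallest and the largest entry of the corresponding row of $X$. Since the norm is monotone, clipping to this range never increases the error. These rules form a product of compact intervals.

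**Known sensitivity.** Fix $\ell\ge0$ and a finite set of instances with $\omega(H)\le\ell$. Let the rule $\nu$ minimize the largest error on this set, and call that error $e^*$. We use $\nu$ to center the ballots. Let $Y$ have columns $x_r-\nu$, so that $Y_t$ is known in round $t$. For $U\subseteq H$ with $|U|\le m$,
$$\|Y\mathbf 1_U\|\le N\ell+me^*.$$
For any distribution on the finite set, take $T$ from Lemma 4 and put $\hat\mu=\nu+T/N$. Since $Y\mathbf 1_H=|H|(\mu(H)-\nu)$, we have
$$N\big(\hat\mu-\mu(H)\big)=(T-Y\mathbf 1_H)-|B|\big(\mu(H)-\nu\big).$$
The expected error is thus at most $C_0\ell+(C_0+1)me^*/N\le C_0\ell+e^*/2$.

The expected error is convex in the rule and linear in the distribution. The minimax theorem gives $e^*\le C_0\ell+e^*/2$, that is, $e^*\le2C_0\ell$.

Each instance imposes a closed constraint on the rule, and any finitely many of these constraints can be met. By compactness, one rule $\mathcal A_\ell$ has error at most $2C_0\ell$ on all instances with $\omega(H)\le\ell$. On a finite rating scale, $\mathcal A_\ell$ is simply the solution of a finite convex program.

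**Unknown sensitivity.** Let $\omega_t$ be the sensitivity after all ballots later than round $t$ are replaced by $0$. It is nondecreasing in $t$. If $\omega_t(H)\le\ell$, then $\mathcal A_\ell$ has error at most $2C_0\ell$ on the first $t$ rounds.

In round $t$, compute the least value of $\omega_t$ over all possible honest sets. Round it up to a number $\ell\in\{0\}\cup2^{\mathbb Z}$, and announce what $\mathcal A_\ell$ would announce.

Let $\ell_1<\dots<\ell_J$ be the values used. Let $t_j$ be the last round that uses $\ell_j$, and let $H_j$ be a minimizing set in that round. Put $t_0=0$, $H_{J+1}=H$ and $\ell_{J+1}=\omega(H)$. Since $\ell_J\le2\omega(H)$, we have $\sum_{j\le J}\ell_j\le4\omega(H)$. With subscripts denoting restriction to a set of rounds,
$$\hat\mu-\mu(H)=\sum_{j=1}^J\big(\hat\mu-\mu(H_j)\big)_{(t_{j-1},t_j]}+\sum_{j=1}^J\big(\mu(H_j)-\mu(H_{j+1})\big)_{[1,t_j]}.$$
By (1), applied to the first $t_j$ rounds, the norm of this vector is at most
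$$\sum_{j=1}^J(2C_0\ell_j+2\ell_j+2\ell_{j+1})\le(8C_0+18)\,\omega(H).$$
This proves Theorem 1. ∎

Winners and scores can be read off from $\hat\mu$. For example, take unit vector ballots and the $\ell_1$ norm. Among elections whose honest winner leads by at least $g$ in $\mu(H)$, at most $C\omega(H)/g$ are ever decided wrongly.

## 4. Implementation

The rule of Theorem 1 is not efficient, and there is evidence that exploiting resilience fully is hard even with hindsight [9]. For the $\ell_1$ norm, and hence for total variation and earth mover's distance, a variance bound allows an explicit iteration.

### 4.1 Vote Aggregation Algorithm

Suppose that we know $\sigma>0$ such that
$$\frac1{|H|}\sum_{r\in H}\big(\theta\cdot(x_r-\mu(H))\big)^2\le\sigma^2\quad\text{whenever }\|\theta\|_\infty\le1.\tag{13}$$
The algorithm keeps a trust $w_r$ for each voter and a tolerance $\lambda_i$ for each row.

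> **Algorithm 1: Sequential Voting Algorithm**
>
> **Initialization:** $w_r=1$, $\lambda_i=N\sigma^2/(Ld)$ and $\kappa=N\sigma^2/m$.
>
> **In round $t$:**
>
> 1. On the rows seen so far, let $S_{ir}=\sqrt{w_r/\lambda_i}\,(X_{ir}-\bar x_i)$, where $\bar x$ is the current $w$-weighted mean. While $\|S\|_{op}>4$, take top left and right unit singular vectors $\theta$ and $v$, and update
> $$w_r\leftarrow w_r-hv_r^2,\qquad\lambda_i\leftarrow\lambda_i+h\kappa\theta_i^2 .$$
> Here $h$ is the largest step for which no trust becomes negative and no tolerance more than doubles.
> 2. Among real vectors $a$ with $\sum_ra_r=1$ that vanish where $w$ does, minimize
> $$\Phi_{t-1}(a)=32\sum_{r:\,w_r>0}\frac{a_r^2}{w_r}-\sum_{i:\,t(i)\le t-1}\frac{\big((Xa)_i-\hat\mu_i\big)^2}{\lambda_i}.$$
> 3. Announce $\hat\mu_t=X_ta$.

Excessive disagreement means either that colluders are active or that the elections involved are controversial. Step 1 pays for both explanations at once. Step 2 leans towards the weighting under which the published outcomes look worst, and makes the new outcome exact for that weighting.

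**Theorem 5.** *If $m\le N/56$ and (13) holds, then Algorithm 1 makes at most $N+Ld\log_2(28Ld)$ updates in total, and*
$$\|\hat\mu-\mu(H)\|_1\le235\,\sigma\sqrt{m/N}.$$

Each update is one singular value computation, and Step 2 solves one linear system. The order $\sigma\sqrt{m/N}$ is optimal even for one score and with hindsight. Indeed, if $m$ voters report $\sigma\sqrt{N/m}$ and the others report $0$, these $m$ voters may or may not be honest.

### 4.2 Convergence Proof

Write $\mu=\mu(H)$ and $w(U)=\sum_{r\in U}w_r$. By (F2), there is $\lambda^*$ with
$$\sum_{r\in H}(x_r-\mu)(x_r-\mu)^T\preceq\operatorname{diag}(\lambda^*),\qquad\sum_i\lambda_i^*\le2\kappa m.$$
The potential $\Psi=w(B)+\kappa^{-1}\sum_i(2\lambda_i^*-\lambda_i)^+$ is nonnegative and initially at most $5m$.

Consider an update at which $w(H)\ge N/2$, and let $\mathcal L=\{i:\lambda_i<\lambda_i^*\}$. Let $v'$ be the orthogonal projection of $v$ onto the vectors that are supported on $H$ and orthogonal to $\sqrt w$. Since $S\sqrt w=0$, we have $v\perp\sqrt w$. Hence
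$$\|v-v'\|_2^2\le\|v_B\|_2^2\big(1+w(B)/w(H)\big)\le2\|v_B\|_2^2 .$$
The vector $Sv'$ does not change if $\bar x$ is replaced by $\mu$. By the choice of $\lambda^*$, its part outside $\mathcal L$ has Euclidean norm at most $1$. Therefore
$$\|S\|_{op}=\theta^TSv\le1+\|S\|_{op}\big(\|\theta_{\mathcal L}\|_2+\sqrt2\|v_B\|_2\big).$$
As $\|S\|_{op}>4$, the Cauchy–Schwarz inequality gives $\|\theta_{\mathcal L}\|_2^2+\|v_B\|_2^2\ge3/16$.

Tolerances in $\mathcal L$ are still at most $2\lambda_i^*$ after the update. So $\Psi$ drops by at least $3h/16$. By induction, the steps $h$ sum to less than $27m$, and at all times
$$w(H)\ge N-28m\ge N/2,\qquad\sum_i\lambda_i\le28N\sigma^2.\tag{14}$$
Every update makes a positive trust zero or doubles a tolerance. With (14), this gives the bound on the number of updates.

We next show that $\min\Phi_t\ge32/N$ after round $t$, where $\Phi_t$ always uses the current $w$ and $\lambda$. For $t=0$ this is the Cauchy–Schwarz inequality. The updates in round $t$ increase $\Phi_{t-1}$ and can only shrink its domain, so they preserve the bound for $\Phi_{t-1}$.

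When these updates stop, every vector $z$ with zero sum that vanishes where $w$ does satisfies
$$\sum_{i:\,t(i)\le t}\frac{(Xz)_i^2}{\lambda_i}=\|S(z/\sqrt w)\|_2^2\le16\sum_{r:\,w_r>0}\frac{z_r^2}{w_r}.$$
Thus both $\Phi_{t-1}$ and $\Phi_t$ are strictly convex on their common domain. By Step 3, they have the same value and the same gradient at the minimizer of $\Phi_{t-1}$. They therefore have the same minimum, which completes the induction.

Finally, evaluate $\Phi_L$ at $a=w\mathbf 1_H/w(H)$. This gives
$$\sum_i\frac{((Xa)_i-\hat\mu_i)^2}{\lambda_i}\le32\Big(\frac1{w(H)}-\frac1N\Big)\le\frac{1792\,m}{N^2}.$$
By (14) and the Cauchy–Schwarz inequality, $\|Xa-\hat\mu\|_1\le224\,\sigma\sqrt{m/N}$. Also $Xa-\mu=-\sum_{r\in H}(1-w_r)(x_r-\mu)/w(H)$. By (13), its $\ell_1$ norm is at most $\frac2N\sqrt{27m}\,\sqrt N\sigma\le11\sigma\sqrt{m/N}$. This proves Theorem 5. ∎

## 5. Evaluation

We now show that the hypothesis on the norm is necessary, by constructing an attack against all sequential rules.

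### 5.1 Attack Scenario

Fix a norm $E$ on $\mathbb R^d$ and a number $0<A<\Delta(E)$. Both sides of the first inequality in (2) are continuous in $\phi\in L_2$. Step processes on a uniform grid, whose values are bounded functions of the earlier increments, are dense. So there are $k\ge2$ and bounded functions $\phi_l:\mathbb R^{l-1}\to\mathbb R^d$ such that, for independent standard Gaussians $G_l$ and $G'_l$,
$$\mathbb E\Big\|\sum_{l=1}^kG_l\,\phi_l(G_{<l})\Big\|_E\ge A,\qquad\mathbb E\Big\|\sum_{l=1}^kG_l'\,\phi_l(G_{<l})\Big\|_E=1.\tag{15}$$
The colluders will produce the first sum at $J$ different scales. Any $m$ honest voters will produce, at most scales, little more than the second.

**Voters.** Put $m=k^J$. The voters are the non-root nodes of the complete binary tree of depth $m$, together with many honest voters who always abstain. The colluders $b_1,\dots,b_m$ form a uniformly random path down from the root $b_0$.

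**Blocks.** A *block of scale $j$* is a set of depths $I=(a,a+k^j]\subseteq(0,m]$ with $k^j$ dividing $a$. For $j\ge1$, it splits into consecutive blocks $I_1,\dots,I_k$ of length $n=k^{j-1}$.

**Ballots.** Give the nodes independent standard Gaussian labels $g_v$. For a block $I=(a,a+k^j]$ with $j\ge1$, each descendant $v$ of $b_a$ whose depth lies in $I_l$ casts the ballot
$$|I|\,n^{-1/2}\,g_v\,\phi_l\big(G_1(v),\dots,G_{l-1}(v)\big).$$
Here $G_i(v)$ is $n^{-1/2}$ times the sum of the labels of the ancestors of $v$ with depth in $I_i$. All other voters abstain.

**Rounds.** Fix a large number $n'$ of independent labelings. For each block of scale $1,\dots,J$, hold one round per labeling, with the ballots divided by $n'$. Order the blocks by their left endpoints $a$.

On the rounds of one block, the additive norm of a signed sum of ballots is then an empirical average over labelings. Only finitely many such sums occur below. By the law of large numbers, we can fix labelings for which all these averages are arbitrarily close to their expectations. We therefore compute with expectations.

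**Every rule has large error.** On a block $I$, the colluders' ballots add up to $|I|\sum_lG_l\phi_l(G_{<l})$, where $G_l$ is $n^{-1/2}$ times the sum of their labels in $I_l$.

Pair each path with the one that takes the other branch below $b_a$ and makes the same left and right choices elsewhere. The two paths produce the same ballots up to the end of the rounds of $I$. So the rule makes the same announcements in these rounds.

The two colluders' totals on $I$ are independent and have mean zero. By (15) and Jensen's inequality, they are at distance at least $|I|A$. The two sentiments on these rounds are then at distance at least $|I|A/N$, and the average of the two errors is at least half of this. Summing over all blocks, some path has error at least
$$\frac{JmA}{2N}.\tag{16}$$

**Every honest set has small sensitivity.** Fix the path and a set $U$ of at most $m$ honest voters. For a block $I=(a,a+k^j]$ of any scale $j\ge0$, let $|I|\,c(I)$ be the number of members of $U$ that descend from $b_a$ and have depth in $I$. For $j\ge1$, put
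$$s(I)=c(I)-\frac1k\sum_lc(I_l)\ge0,\qquad\delta(I)=\sqrt{c(I)}-\frac1k\sum_l\sqrt{c(I_l)}.$$
Expanding the squares gives
$$s(I)+\frac1k\sum_l\Big(\sqrt{c(I_l)}-\sqrt{c(I)}\Big)^2=2\sqrt{c(I)}\,\delta(I).\tag{17}$$
In particular, $\delta(I)\ge0$. Below, $C'$ denotes constants that depend only on $E$, $k$ and the functions $\phi_l$.

A voter counted by $c(I_l)$ has only colluders as ancestors in $I_1,\dots,I_{l-1}$, and her own label is independent of the colluders' labels. On $I$, these voters therefore contribute
$$|I|\sum_l\sqrt{c(I_l)}\;G_l'\,\phi_l(G_{<l}),$$
where the $G_l'$ are independent standard Gaussians, independent of $G$. By (15), the expected norm of this sum is at most
$$|I|\sqrt{c(I)}+C'|I|\sum_l\Big|\sqrt{c(I_l)}-\sqrt{c(I)}\Big|.$$

There remain $|I|s(I)$ members of $U$ counted by $c(I)$. Their ballots are orthogonal in $L_2$, because the coefficient of $g_v$ involves only labels of smaller depth. Comparing $E$ with the Euclidean norm, they contribute at most $C'|I|\sqrt{s(I)}$.

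By (17), summing over the blocks of scales $1,\dots,J$ gives
$$\Big\|\sum_{r\in U}x_r\Big\|\le\sum_I|I|\sqrt{c(I)}+C'\sum_I|I|\Big(\sqrt{c(I)}\,\delta(I)\Big)^{1/2}.$$
At each scale, $\sum|I|=m$ and $\sum|I|c(I)\le m$, so $\sum|I|\sqrt{c(I)}\le m$. The sum $\sum_I|I|\delta(I)$ over all scales telescopes, and is at most $m$. The Cauchy–Schwarz inequality now gives
$$\Big\|\sum_{r\in U}x_r\Big\|\le m\big(J+C'\sqrt J\big).$$

As the number of abstainers grows, $m/N$ and $\mu(H)$ tend to $0$. Hence $N\omega(H)\le m(J+C'\sqrt J)+o(1)$ for every path. Comparing with (16), and letting $J\to\infty$ and then $A\to\Delta(E)$, we obtain $\operatorname{price}(E)\ge\Delta(E)/2$.

**The maximum norm.** We use a standard example. Let $k=\lfloor\log_2d\rfloor$, index $2^k$ coordinates by $\theta\in\{\pm1\}^k$, and put
$$\phi_l(G_{<l})_\theta=\theta_l\,\mathbf 1\{\operatorname{sign}G_i=\theta_i\text{ for all }i<l\}.$$
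The first sum in (15) has a coordinate equal to $\sum_l|G_l|$, so its expected norm is at least $k\sqrt{2/\pi}$.

Every coordinate of the second sum has the form $S_{l-1}\pm(S_l-S_{l-1})$, where $S_l=\sum_{i\le l}G_i'\operatorname{sign}G_i$. By Doob's inequality, its expected norm is at most $3\,\mathbb E\max_l|S_l|\le6\sqrt k$. Thus $\Delta(\ell_\infty^d)\ge\sqrt k/8$, which completes the proof of Theorem 2. ∎

### 5.2 Discussion

We can now prove Theorem 3. Theorem 1 shows that its third condition implies the first, and Theorem 2 shows that the first implies the second.

Suppose that the decoupling constants are bounded. The $\ell_1$-sum of the family is a Banach lattice, and all its finite dimensional subspaces obey the same bound. Since $\Delta(\ell_\infty^n)\to\infty$, it does not contain the spaces $\ell_\infty^n$ with bounded distortion. Given $W$, the integral $\int\phi\,dW'$ is a centered Gaussian vector with coordinate variances $\int\phi^2ds$. So (F3) turns the first inequality in (2) into the second, with one constant for the whole family. ∎

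The choice of what to measure thus matters in a way that is invisible with hindsight, where the factor $4$ holds for every norm. A system that publishes $d$ ratings a day loses only a constant factor if each day is scored by its average error. It loses a factor that grows with $d$ if each day is scored by its worst error.

The attack uses ballots with graded scores; we do not claim it for unit vector ballots. It also uses the addition of errors over rounds. For the maximum over all rounds and coordinates, Theorem 1 applied to each coordinate separately gives a constant factor.

## 6. Related Work

Iterative assessment of raters was developed by Laureti et al. [13] and by de Kerchove and Van Dooren [4], and [1] recast it as voting. Ma and Olshevsky [15] and Hu and Reingold [10] prove guarantees against adversarial raters on incomplete data. They assume a statistical model for honest raters and see all votes before answering.

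The closest work is that of Kane, Diakonikolas, Xiao and Liu [12], who introduced the sequential model as online robust mean estimation. They use Euclidean error. For $(\epsilon,\delta)$-stable data they obtain error $O(\delta\log L)$ efficiently. They remove the logarithm, inefficiently, for certain distributions with independent rounds, and they ask whether it is necessary in general. Stable data has sensitivity $O(\delta)$, so the Euclidean case of Theorem 1 shows that it is not. Our main concern is the dependence on the norm, and we know of no earlier treatment of non-Euclidean norms in this model.

The benchmark and inequality (1) come from Steinhardt, Charikar and Valiant [19], who also use Grothendieck-type inequalities for efficient estimation in $\ell_p$ with hindsight. Step 1 of Algorithm 1 extends the spectral filter of Diakonikolas et al. [5], run across rounds as in [12], by letting row tolerances grow. The idea behind Step 2 is that of Parrott's completion theorem [16] and of $H^\infty$ filtering [8].

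One-sided decoupling inequalities were studied by Garling [7] and by Cox and Veraar [3], and their failure in $\ell_\infty$ is known from that literature. The stopping times in Section 3.3 follow the good-$\lambda$ method of Burkholder and Gundy [2]. The series of entrywise powers is reminiscent of Krivine's proof of Grothendieck's inequality; see [17]. Foster, Rakhlin and Sridharan [6] relate adaptive regret bounds in online learning to the two-sided decoupling property, UMD. Their learner observes its losses, whereas a rating system is never told the honest outcome.

## 7. Conclusion

For monotone error measures added over rounds, irrevocable outcomes cost only a constant factor in robustness exactly when the measure satisfies the decoupling inequality. No model of honest behavior is needed, and the constant does not depend on the number of elections. A long innocent history therefore gives colluders at most a constant advantage over what they could achieve against a system with hindsight.

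Three questions remain. Our bounds on the price, $\Delta/2$ and $\exp(O(D^2))$, are far apart. The upper bound requires a monotone norm, while the lower bound does not. Finally, the fraction of colluders allowed in Theorem 1 is a small constant depending on $D$, and we do not know whether every fraction below one half can be allowed.
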